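\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hk}{\hat\kappa}
\newcommand{\HR}{\widehat{\mathcal R}_2}
\newcommand{\re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Law}{Law}

\title{On the Failure of the Trace Criterion for Clustering in\\ Deep Linear Transformers Beyond Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

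\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider mean-field linear self-attention on the sphere with query--key matrix $A$ and value matrix $V=I$. In embedding dimension two, Li et al.\ proved that $\tr A>0$ forces clustering on the Ott--Antonsen manifold, and their simulations suggested that this criterion carries over to higher dimensions. We show that a positive trace excludes stable non-clustered states in dimension two, and in no higher dimension. The failure is unbounded in size. Take a generic symmetric matrix of positive trace with one positive eigenvalue and $d\ge3$, or with fewer than $d/2$ positive eigenvalues and $d$ even. However large these eigenvalues are, one can add a skew-symmetric matrix so that an open set of token distributions keeps a uniformly positive definite second moment for all time. This set contains smooth densities and long finite prompts, and the conclusion survives perturbations of $A$. The proof constructs explicit stationary states away from the Ott--Antonsen manifold and locates the whole spectrum of the reduced linearization.
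\end{abstract}

\section{Introduction}\label{sec:intro}

In the particle description of deep transformers \cite{GLPR}, depth is time and tokens are interacting points on a sphere. For linear self-attention with value matrix $V=I$, the tokens $x_1,\dots,x_n\in\mathbb S^{d-1}$ obey
\begin{equation}\label{eq:LSA}\tag{LSA}
\dot x_k=\mathsf P^\perp_{x_k}\Big(\frac1n\sum_{j=1}^n\langle x_k,Ax_j\rangle\,x_j\Big),\qquad \mathsf P_x^\perp y:=y-\langle x,y\rangle x .
\end{equation}
Their empirical measure solves the continuity equation
\begin{equation}\label{eq:mf}
\partial_tf_t+\operatorname{div}\big(f_t\,\mathsf P_x^\perp(\Sigma_{f_t}A^\top x)\big)=0,\qquad \Sigma_f:=\int xx^\top\,df(x),
\end{equation}
which is well posed for every initial probability measure. Clustering is measured by the mean-squared cosine similarity $\HR(f):=\iint\langle x,y\rangle^2\,df\,df=\tr\Sigma_f^2$. It equals $1$ exactly when $f$ is carried by an antipodal pair.

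For $d=2$, Li et al.\ \cite[Theorem 3.1]{Li} proved that almost every solution on the Ott--Antonsen (OA) manifold clusters if $\tr A>0$ or $\det A\le0$. They extended clustering to data near this manifold when $A+A^\top\succ0$ \cite[Theorem 4.7]{Li}. In simulations with $d=100$ and uniformly sampled tokens, they again observed clustering for $\tr A>0$ \cite[Section 5.1]{Li}. This raises the following question:
\begin{center}
\begin{minipage}{0.92\textwidth}\centering
\textit{Does $\tr A>0$ exclude stable non-clustered states when $d\ge3$? If not, how positive can $A$ be while such states exist?}
\end{minipage}
\end{center}

There is a reason to expect the trace to be the right quantity. A linear system can be stabilized by adding a skew-symmetric matrix if and only if its trace is negative \cite{CDI}. The same obstruction applies to stationary states on the $d$-dimensional analogue of the OA manifold (Remark \ref{rem:OA}). We show that it disappears away from this manifold as soon as $d\ge3$.

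\subsection{Contributions}

Write $S=\sym A:=(A+A^\top)/2$, with eigenvalues $\lambda_1(S)\le\dots\le\lambda_d(S)$, and let $p$ be the number of positive ones.

\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Counterexamples in every dimension $d\ge3$.} For an open dense set of matrices $S$ with $p=1$ and positive trace, a suitable skew-symmetric part prevents clustering for an open set of token distributions (Theorem \ref{thm:main}). The positive eigenvalue may be arbitrarily large compared with the others.
\item \textbf{Nearly half of the spectrum may be positive.} The same holds whenever some even $m$ satisfies $p<m\le d-p$. For example, in dimension $100$ the matrix $S$ may have $49$ eigenvalues near $10^6$ and $51$ near $-1$, while $\HR(f_t)<1/49$ for all time.
\item \textbf{Dimension three is optimal.} Such examples require $\lambda_1(S)+\lambda_2(S)<0$ (Proposition \ref{prop:converse}). Hence none has positive trace when $d=2$, on or off the OA manifold, and our range of $p$ is optimal when $d=3$.
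\end{enumerate}

\begin{table}[h]\centering
\begin{tabular}{lll}\toprule
\textbf{Dimension} & \textbf{Nonsingular $S$ with $\tr S>0$} & \textbf{Can a skew part robustly prevent clustering?}\\\midrule
$d=2$ & any & no (Proposition \ref{prop:converse})\\
$d\ge3$ & $p=1$ & yes, generically (Theorem \ref{thm:main})\\
$d\not\equiv1 \pmod 4$ & $1\le p<d/2$ & yes, generically (Theorem \ref{thm:main})\\
any & $\lambda_1+\lambda_2\ge0$ & no (Proposition \ref{prop:converse})\\\bottomrule
\end{tabular}
\caption{Summary of results, in the sense of Definition \ref{def:robust}.}
\end{table}

Our initial distributions are far from uniform, and the skew-symmetric part is large. The examples therefore limit the reach of the trace criterion without contradicting the simulations of \cite{Li}.

\subsection{Related Works}

\paragraph{Clustering and its failure in attention dynamics.}
Clustering is best understood for symmetric weights, where the dynamics is a gradient flow \cite{GLPR,Burger,KY}. The closest work to ours is \cite{Li}. For $V=I$, the attracting non-clustered equilibria found there all have $\tr A<0$. Lin and Chang \cite{LC} use an antisymmetric query--key part to produce rotating states of softmax attention. They take $V=-I$ and report collapse for $V=I$. Numerical evidence of chaos for softmax attention with a non-symmetric value matrix is given in \cite{MJ}. We know of no earlier stable full-rank state of \eqref{eq:mf} with $\tr A>0$.

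\paragraph{Low-dimensional reductions and stabilization by rotation.}
The reduction in Section \ref{sec:2} is the projective counterpart of the Watanabe--Strogatz transformation \cite{WS} in the group-theoretic form of \cite{MMS}, which \cite{Li} applied on the circle. See \cite{LMS} for the Kuramoto model on spheres. The role of the OA manifold \cite{OA} is played here by the angular central Gaussian laws \cite{Tyler}. Engelbrecht and Mirollo \cite{EM} showed for Kuramoto networks that the dynamics off the OA manifold can differ from the dynamics on it. The idea that a fast rotation averages a matrix to its trace comes from stabilization by rotation \cite{CDI}. Our additions are to rotate only an oblique subspace, and to damp the resulting neutral modes by slightly thickening the rotating population.

\subsection{Outline}
Section \ref{sec:2} reduces stability to a finite-dimensional eigenvalue problem. Section \ref{sec:3} states the main results and builds the stationary states. Section \ref{sec:4} describes their spectrum and proves the main theorem. Section \ref{sec:5} lists open questions. The remaining proofs are in the appendices.

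\section{Linear Self-Attention Model on the Sphere and its Low-Dimensional Structure}\label{sec:2}

It is convenient to allow oblique coordinates. Let $T\in GL_d(\R)$ and $P:=T^\top T$. Let $\nu$ be a measure of finite mass $|\nu|$ whose support is compact in $\R^d\setminus\{0\}$ and spans $\R^d$. For $G\in GL_d(\R)$, let $f^G$ be the law of $TGy/|TGy|$ with $y\sim\nu/|\nu|$, and set
\[
\Sigma(G):=\int\frac{Gy\,(Gy)^\top}{(Gy)^\top P\,Gy}\,d\nu(y),\qquad B:=\frac{T^\top A^\top T}{|\nu|}.
\]
Then $\Sigma_{f^G}=T\Sigma(G)T^\top/|\nu|$. The velocity in \eqref{eq:mf} is the projection of a linear vector field. Hence $f^{G(t)}$ solves \eqref{eq:mf} whenever
\begin{equation}\label{eq:WS}
\dot G=\Sigma(G)\,B\,G .
\end{equation}
We abbreviate $\Sigma:=\Sigma(I)$. The derivative of $\Sigma(\cdot)$ at $I$ is
\begin{equation}\label{eq:sigma}
\sigma(\xi)=\xi\Sigma+\Sigma\xi^\top-2\int\frac{y^\top P\xi y}{(y^\top Py)^2}\,yy^\top d\nu(y).
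\end{equation}

Suppose that a compact group $H\subset GL_d(\R)$ preserves $\nu$, and that
\begin{equation}\label{eq:B}
B=\Sigma^{-1}(\Omega-\eps I),\qquad \Omega\in\operatorname{Lie}(H),\quad \eps\in\R .
\end{equation}
Then $G(t)=e^{t(\Omega-\eps I)}$ solves \eqref{eq:WS}, so $f^I$ is stationary. Since $\sigma$ vanishes on $\mathfrak h:=\R I\oplus\operatorname{Lie}(H)$, the formula
\begin{equation}\label{eq:L}
\CL\xi:=[\Omega,\xi]+\sigma(\xi)B
\end{equation}
defines an operator on $\R^{d\times d}/\mathfrak h$. It governs stability under all perturbations of the token distribution, as the next lemma shows. The proof is in Appendix \ref{app:A}.

\begin{lemma}\label{lem:stab}
Suppose that every eigenvalue of $\CL$ has negative real part, and let $\mathcal V$ be a weak neighborhood of $f^I$. There are a weak neighborhood $\mathcal U$ of $f^I$ and a neighborhood $\mathcal A$ of $A$ such that, for every query--key matrix in $\mathcal A$, solutions of \eqref{eq:mf} starting in $\mathcal U$ stay in $\mathcal V$ for all $t\ge0$.
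\end{lemma}

\section{Long-Time Behavior Beyond the Trace Criterion}\label{sec:3}

\subsection{Main Results}

\begin{definition}\label{def:robust}
A matrix $A$ is \emph{robustly non-clustering} if there are $c_0>0$, a neighborhood $\mathcal A$ of $A$, and a nonempty weakly open set $\mathcal U$ of probability measures such that
\[
\Sigma_{f_t}\succeq c_0I\qquad\text{for all }t\ge0
\]
whenever $f_0\in\mathcal U$ and the query--key matrix lies in $\mathcal A$. A symmetric matrix is \emph{stabilizable} if it is the symmetric part of a robustly non-clustering matrix.
\end{definition}

The stabilizable matrices form an open cone. The set $\mathcal U$ contains smooth positive densities. If $n$ tokens are sampled independently from one of them, then by Hoeffding's inequality their empirical measure lies in $\mathcal U$ with probability at least $1-Ce^{-n/C}$, for some $C>0$. So the definition also describes \eqref{eq:LSA} for all large $n$, on the infinite time horizon.

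We begin with an obstruction, proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop:converse}
If $S$ is stabilizable, then $\lambda_1(S)+\lambda_2(S)<0$. In particular, for $d=2$ every robustly non-clustering matrix has negative trace.
\end{proposition}

Let $\mathcal S_{d,p}$ be the open set of nonsingular symmetric $d\times d$ matrices with positive trace and exactly $p$ positive eigenvalues.

\begin{theorem}\label{thm:main}
Let $p\ge1$, and suppose that an even integer $m$ satisfies $p<m\le d-p$. Then all matrices in an open dense subset of $\mathcal S_{d,p}$ are stabilizable. If $m\ge4$, one may require in addition that $\HR(f_t)<1/(m-1)$ for all $t\ge0$ in Definition \ref{def:robust}.
\end{theorem}

The hypothesis holds for all $1\le p<d/2$, except when $d=2p+1$ with $p$ even. In particular it holds for $p=1$ and every $d\ge3$. The matrices that we construct satisfy $(-1)^d\det A>0$, by \eqref{eq:B}. In odd dimensions they therefore meet both alternatives in the clustering condition of \cite{Li}.

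\begin{remark}\label{rem:OA}
No stationary state on the OA manifold can serve as an example. Let $T=I$, let $\nu$ be the uniform probability measure, and put $C=GG^\top$. Then $\Sigma(G)$ commutes with $C$, and $f^G$ is stationary exactly when $\Sigma(G)A^\top C+CA\Sigma(G)=2\lambda C$ for some $\lambda$. In a common eigenbasis this gives $\Sigma(G)_{ii}A_{ii}=\lambda$, so $\lambda$ has the sign of $\tr A$. By \eqref{eq:div} below, the linearization has trace $d(d-1)\lambda$. It is thus unstable if $\tr A>0$.
\end{remark}

\subsection{Two-Block Stationary States}\label{subsec:construction}

The trace of a quadratic form is additive over orthogonal decompositions, but not over oblique ones. We will write $\R^d=E\oplus F$, with $E$ and $F$ orthogonal for the form $S$, so that $S$ has negative trace on $E$ and is negative definite on $F$. One population of tokens will circulate near $E$, and another will rest in $F$.

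Let $m$ be even and $l:=d-m\ge1$. A \emph{splitting} of $S$ is a triple $(g,S_E,S_F)$, with $g\in\R^{m\times l}$ and $S_E,S_F$ diagonal, such that
\begin{equation}\label{eq:split}
T_0^\top T_0=\begin{pmatrix}I&g\\ g^\top&I\end{pmatrix},\qquad
T_0^\top ST_0=c\begin{pmatrix}S_E&0\\0&S_F\end{pmatrix},\qquad \tr S_E=-m,\qquad S_F\prec0,
\end{equation}
for some invertible $T_0$ and some $c>0$. The columns of $T_0$ are orthonormal bases of $E$ and $F$, and $\|g\|<1$. We label matrix blocks by $E$ and $F$.

\paragraph{The rotating block.}
Fix rationally independent positive numbers $\omega_1=1,\omega_3,\dots,\omega_{m-1}$, and let $\omega_{-a}:=-\omega_a$. For $a\in\{\pm1,\pm3,\dots,\pm(m-1)\}$, put
\[
e_a:=m^{-1/2}\big(e^{\pm i\pi aj/m}\big)_{j=1}^m,\qquad \Omega:=\sum_a i\omega_a\,e_ae_a^* .
\]
The sign in the exponent is the same for all $a$, and we call it the \emph{orientation}. The $e_a$ form a unitary basis, $\Omega$ is real and skew-symmetric, and changing the orientation replaces $\Omega$ by $-\Omega$. We extend $\Omega$ by zero on the second block.

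Since $S_E$ is diagonal, $e_a^*(S_E+I)e_a=0$ for all $a$. Thus $S_E+I$ is orthogonal to the kernel of the skew-adjoint operator $\ad\Omega=[\Omega,\cdot\,]$ on symmetric matrices, and so lies in its range. Let $q$ be the solution in this range of
\begin{equation}\label{eq:q}
[q,\Omega]=(m+2)(S_E+I).
\end{equation}
In particular $\tr q=0$.

\paragraph{The resting block.}
Put $\Theta:=-S_F^{-1}$. Let $k$ be uniform on $\mathbb S^{l-1}$, and set $\kappa:=\sqrt l\,\Gamma^{1/2}k$ and $\hk:=\kappa/|\kappa|$. We choose the diagonal matrix $\Gamma=\diag(e^{t_j})$ so that
\begin{equation}\label{eq:Gamma}
\Gamma_{11}=1,\qquad (\tr\Theta)\,\E[\hk\hk^\top]=\Theta .
\end{equation}
The second condition says that $(t_j)$ is a critical point of
\[
\E\log\sum_je^{t_j}k_j^2-\sum_jt_j\Theta_{jj}/\tr\Theta .
\]
Modulo adding a constant to all $t_j$, this function is strictly convex. It is also coercive, since its first term is at least $\max_jt_j-C$. So $\Gamma$ exists and is unique, it depends continuously on $\Theta/\tr\Theta$, and $\Gamma_{ii}=\Gamma_{jj}$ whenever $\Theta_{ii}=\Theta_{jj}$.

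\paragraph{The state.}
Let $z$ be uniform on $\mathbb S^{m-1}$ and independent of $\kappa$. For small $\eps,\delta>0$, define
\begin{equation}\label{eq:state}
P:=\begin{pmatrix}I+\eps q&g\\ g^\top&I\end{pmatrix},\qquad
\nu:=m\,\Law(z,\sqrt\delta\,\kappa)+(\tr\Theta)\,\Law(0,\kappa).
\end{equation}
Take $T:=T_0(T_0^\top T_0)^{-1/2}P^{1/2}$ and $H:=O(m)\times\Gamma^{1/2}O(l)\Gamma^{-1/2}$. Define $B$, and hence $A$, by \eqref{eq:B}.

By the symmetry $\kappa\mapsto-\kappa$, the objects $\Sigma$, $\sigma$ and $\CL$ are analytic in $(\eps,\delta)$ near $(0,0)$. For symmetric $M$ one has $m\,\E[(z^\top Mz)zz^\top]=(2M+\tr M\cdot I)/(m+2)$. Expanding the integrand of $\Sigma$ gives
\begin{equation}\label{eq:Sigma}
\Sigma_{EE}=I-\tfrac{2\eps}{m+2}\,q+O(\eps^2+\delta),\qquad
\Sigma_{EF}=-2\delta\,g\Gamma+O(\eps\delta+\delta^2),\qquad
\Sigma_{FF}=\Theta+O(\delta).
\end{equation}
Together with \eqref{eq:q}, this yields
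\begin{equation}\label{eq:symB}
\sym B=\eps\diag(S_E,S_F)+O(\eps^2+\delta).
\end{equation}
From now on the splitting is fixed, $\eps\to0$, and $0<\delta=o(\eps)$. Implicit constants may depend on the splitting. By \eqref{eq:symB}, a positive multiple of $\sym A$ converges to $S$. By Lemma \ref{lem:stab}, $S$ is therefore a limit of stabilizable matrices, provided that the spectrum of $\CL$ lies in the open left half-plane for small $\eps$.

\section{Stability Analysis: Case Studies}\label{sec:4}

At $\eps=\delta=0$, the spectrum of $\CL$ consists of three families (see \eqref{eq:L0}):
\begin{itemize}
\item the \emph{slow} eigenvalue $0$;
\item the \emph{shape} eigenvalues $\frac{2i}{m+2}(\omega_a+\omega_b)$ with $b\ne-a$, which deform the rotating population within $E$;
\item the \emph{tilt} eigenvalues $i\omega_a$, which move the subspaces $E$ and $F$.
\end{itemize}
For $m\ge4$ these families are disjoint. For $m=2$ the shape and tilt eigenvalues coincide, and a finer expansion is needed. The three propositions of this section are proved in Appendix \ref{app:B}. The first applies to both cases.

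\begin{proposition}\label{prop:slow}
Suppose that
\begin{equation}\label{eq:C1}
\tr(g^\top S_E\,\Omega\,g\,\Gamma)<0 .
\end{equation}
Then, for small $\eps$, all eigenvalues of $\CL$ near $0$ have negative real part. If $m\ge4$, the same holds near the shape eigenvalues.
\end{proposition}

If the trace in \eqref{eq:C1} is nonzero, one of the two orientations makes it negative.

\subsection{Case 1: $m\ge4$}

Define the row vectors $g_a:=e_a^*g$ and the $l\times l$ matrices
\begin{equation}\label{eq:N}
N_a:=(\tr\Theta)\,\E\big[(g_a\Gamma\Theta^{-1}\hk)\,\overline{(g_a\hk)}\;\hk\hk^\top\big].
\end{equation}

\begin{proposition}\label{prop:case1}
Let $m\ge4$ and $\delta=\eps^{3/2}$. There is a constant $C_m$, depending only on $m$ and the fixed frequencies, with the following property. If
\begin{equation}\label{eq:C2}
\re\,(UN_aU^*)>C_m\|\Theta\|\,\|\Gamma\|\qquad\text{for all $a$ and all unit row vectors }U\in\mathbb C^l,
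\end{equation}
then, for small $\eps$, all eigenvalues of $\CL$ near the tilt eigenvalues have negative real part.
\end{proposition}

Since $N_a$ and $\Gamma$ do not change when $\Theta$ is rescaled, we look for a splitting whose resting population is light.

\begin{proof}[Proof of Theorem \ref{thm:main} for $m\ge4$]
Let $S\in\mathcal S_{d,p}$. Choose orthonormal eigenvectors $h_1^+,\dots,h_p^+$ with eigenvalues $s_j^+>0$, and $h_1^-,\dots,h_{d-p}^-$ with eigenvalues $-s_j^-<0$, where $s_1^-$ is the largest of the $s_j^-$. For $\vartheta\ge0$ and $j\le p$, define unit vectors
\[
k_j:=\cos\theta_j\,h_j^-+\sin\theta_j\,h_j^+,\qquad z_j\ \propto\ s_j^+\sin\theta_j\,h_j^-+s_j^-\cos\theta_j\,h_j^+ ,
\]
where $\theta_j\in[0,\pi/2)$ is determined by $k_j^\top Sk_j=-\min(\vartheta,s_j^-)$. Then $z_j^\top Sk_j=0$. Put
\[
E:=\operatorname{span}(z_1,\dots,z_p,h^-_{p+1},\dots,h^-_m),\qquad
F:=\operatorname{span}(k_1,\dots,k_p,h^-_{m+1},\dots,h^-_{d-p}).
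\]
For $\vartheta>0$ these spaces are complementary and $S$-orthogonal. The listed bases are orthonormal and diagonalize the form $S$, and $S|_F\prec0$.

At $\vartheta=0$ we have $z_j=k_j$, so $\tr S|_E=-\sum_{p<j\le m}s_j^-<0$. At $\vartheta=s_1^-$ we have $z_j=h_j^+$, so $\tr S|_E>\tr S>0$. Let $\vartheta_*\in(0,s_1^-)$ be the first zero of $\tr S|_E$. Every $\vartheta\in(0,\vartheta_*)$ gives a splitting, with $c=-\tr S|_E/m$. As $\vartheta\uparrow\vartheta_*$, we have $\Theta\to0$, while $\Theta/\tr\Theta$ and $\Gamma$ have positive definite limits.

The only nonzero entries of $g$ are $g_{jj}=\langle z_j,k_j\rangle$, for those $j\le p$ with $\vartheta<s_j^-$. For such $j$ we have $\Theta_{jj}=\Theta_{11}$, and hence $\Gamma_{jj}=1$. Therefore
\[
N_a=\frac{\tr\Theta}{\Theta_{11}}\,\E\big[|g_a\hk|^2\,\hk\hk^\top\big].
\]
The first entry of $g_a$ has modulus $|g_{11}|/\sqrt m$, whose limit is nonzero because $\vartheta_*<s_1^-$. So each $N_a$ has a positive definite limit, and \eqref{eq:C2} holds for $\vartheta$ close to $\vartheta_*$, with either orientation. Fix such a $\vartheta$.

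Since $S$ has a positive eigenvalue, $S_E+I$ is a nonzero element of the range of $\ad\Omega$. Thus $[S_E,\Omega]\ne0$, and the trace in \eqref{eq:C1}, which equals $\frac12\tr(g^\top[S_E,\Omega]g\Gamma)$, is a nonzero quadratic form in $g$. An arbitrarily small change of $g$ and a choice of orientation now give \eqref{eq:C1} and preserve \eqref{eq:C2}. The new triple is a splitting of a matrix arbitrarily close to $S$. By Propositions \ref{prop:slow} and \ref{prop:case1} and Section \ref{subsec:construction}, that matrix is a limit of stabilizable ones. This proves density, and openness is part of Definition \ref{def:robust}.

Finally, $f^I$ is close to the uniform law on a great $(m-1)$-sphere when $\tr\Theta$, $\eps$ and $\delta$ are small. Then $\HR(f^I)$ is close to $1/m$, and Lemma \ref{lem:stab} gives the bound on $\HR(f_t)$, also for nearby matrices.
\end{proof}

\subsection{Case 2: $m=2$}

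Here $p=1$. If $d\ge5$ we may use $m=4$ instead, so only $d=3$ and $d=4$ remain. Thus $l\le2$. If $l=2$, we assume that the second column of $g$ vanishes. We denote the first column again by $g$, and put
\[
\Theta=\diag(\tau,b\tau),\qquad \gamma:=|g|^2/2,\qquad s:=\|S_E+I\|,
\]
where $\Theta=\tau$ and $b=0$ if $l=1$.

\begin{proposition}\label{prop:case2}
In this setting, let $\delta=D\eps^2$, where $D>0$ satisfies
\begin{equation}\label{eq:C3}
D\gamma(4-2s)>2s^2+2\gamma D^2\,(1-|g|^2+b^2)\qquad\text{and}\qquad D\gamma>s^2\tau(1+b).
\end{equation}
Then, for small $\eps$, all eigenvalues of $\CL$ near $\pm i$ have negative real part.
\end{proposition}

We satisfy \eqref{eq:C3} by placing the resting population near the null cone of $S$.

\begin{proof}[Proof of Theorem \ref{thm:main} for $d=3,4$]
By density, we may assume that $S\in\mathcal S_{d,1}$ has simple eigenvalues. If $d=4$, take a unit eigenvector with negative eigenvalue as the second basis vector of $F$, and work in its orthogonal complement. In both cases we have a three-dimensional space on which $S$ has one positive and two negative eigenvalues.

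In this space, choose a unit vector $k_0$ with $k_0^\top Sk_0=0$ and with three nonzero coordinates in the eigenbasis. Let $k_1\to k_0$ through unit vectors with $k_1^\top Sk_1=-\vartheta<0$. Take $k_1$ as the first basis vector of $F$, and let $E$ be the plane orthogonal to $Sk_1$.

On the limiting plane $(Sk_0)^\perp$, the form $S$ is negative semidefinite of rank one. So for small $\vartheta$ we have a splitting, $c$ has a positive limit, and the eigenvalues of $S_E$ tend to $0$ and $-2$. The vector $g$ is the orthogonal projection of $k_1$ onto $E$. Consequently
\[
s\to1,\qquad \tau\asymp\vartheta^{-1},\qquad b=O(\vartheta),\qquad 1-|g|^2=\vartheta^2/|Sk_1|^2 .
\]
With $D=\vartheta^{-3/2}$, the left sides in \eqref{eq:C3} have order $\vartheta^{-3/2}$ and the right sides are $O(\vartheta^{-1})$. Hence \eqref{eq:C3} holds for small $\vartheta$.

The vectors $k_1,Sk_1,S^2k_1$ are linearly independent, by the Vandermonde determinant. Since $g=k_1+\vartheta Sk_1/|Sk_1|^2$, the vector $Sg$ is not in the span of $k_1$ and $Sk_1$. So $g$ is not an eigenvector of $S_E$, that is, $g^\top S_E\Omega g\ne0$. Choose the orientation for which \eqref{eq:C1} holds. Propositions \ref{prop:slow} and \ref{prop:case2} then show that $S$ is a limit of stabilizable matrices.
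\end{proof}

\section{Conclusion}\label{sec:5}

On the circle, a positive trace rules out robust non-clustering for all token distributions. From dimension three on, tokens can occupy two oblique subspaces, each of which sees a negative trace, and this arrangement can be stable. In even dimensions, no lower bound on the sizes of fewer than half of the eigenvalues of $\sym A$ guarantees clustering from generic data.

\paragraph{Open questions.}
\begin{itemize}
\item Which symmetric matrices are stabilizable? We do not know whether the condition of Proposition \ref{prop:converse} is sufficient. We also do not know whether Theorem \ref{thm:main} extends to all $p\le d-2$.
\item Does $\tr A>0$ force clustering from almost every angular central Gaussian law when $d\ge3$? Remark \ref{rem:OA} excludes stable stationary states in this family, but not other attractors.
\end{itemize}

\appendix

\section{Proof Details for Sections \ref{sec:2} and \ref{sec:3}}\label{app:A}

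\begin{proof}[Proof of Lemma \ref{lem:stab}]
We have $\Sigma(Gh)=\Sigma(G)$ and $f^{Gh}=f^G$ for $h\in\R_+H$. So \eqref{eq:WS} descends to the manifold $GL_d(\R)/\R_+H$, where the class of $I$ is an equilibrium. Substituting $G=(I+\xi)e^{t(\Omega-\eps I)}$ shows that its linearization is $\CL$. A quadratic Lyapunov function provides arbitrarily small compact neighborhoods of this equilibrium on whose boundary the vector field points strictly inward. The preimage $\mathcal N$ of such a neighborhood in $GL_d(\R)/\R_+$ is compact, because $H$ is.

The solution with initial datum $f_0$ is described by \eqref{eq:WS} with $G(0)=I$ and with $\nu$ replaced by $|\nu|\,(T^{-1})_\sharp f_0$. The integrands defining $\Sigma(G)$ for $G\in\mathcal N$ are homogeneous of degree zero and equicontinuous on the sphere. Hence the new vector field is uniformly close to the old one on $\mathcal N$ if $f_0$ is weakly close to $f^I$ and the query--key matrix is close to $A$. It still points inward on $\partial\mathcal N$, so $G(t)\in\mathcal N$ for all $t\ge0$.

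By compactness of $\mathcal N$, the solution $f_t$ is then close to $f^{G(t)}$, uniformly in $t$. The latter is close to $f^I$ if the neighborhood was chosen small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
Since the stabilizable matrices form an open set, it suffices to exclude $\lambda_1+\lambda_2>0$. Let $A$ be robustly non-clustering with $\sym A=S$. Take $T=I$ and a smooth density $\nu\in\mathcal U$, and consider \eqref{eq:WS} on the group $GL_d(\R)/\R_+$.

All orbits starting near $I$ remain in $\{G:\Sigma(G)\succeq c_0I\}$. This set is compact. Indeed, if $G_n/\|G_n\|$ tends to a singular matrix, then $\Sigma(G_n)$ has a singular limit by dominated convergence.

The vector fields $G\mapsto\xi G$ preserve Haar measure. So the divergence of \eqref{eq:WS} at $G$ is the trace of the linear map
\[
\xi\longmapsto\Big(\xi\Sigma_f+\Sigma_f\xi^\top-2\int(x^\top\xi x)\,xx^\top df\Big)A^\top,\qquad f=f^G,
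\]
which vanishes on $\R I$. Summing over the three terms, the divergence is
\begin{equation}\label{eq:div}
(d+1-2)\tr(S\Sigma_f)=(d-1)\tr(S\Sigma_f).
\end{equation}
The scale-invariant function $\Psi(G):=\log|\det G|-d\int\log|Gy|\,d\nu$ satisfies $\dot\Psi=\tr(S\Sigma_f)-d\tr(S\Sigma_f^2)$. Work in an eigenbasis of $\Sigma_f$, whose eigenvalues $\pi_i$ sum to $1$. With respect to $e^\Psi$ times Haar measure, the divergence on the compact set above is
\[
d\,\tr\big(S(\Sigma_f-\Sigma_f^2)\big)=d\sum_{i<j}\pi_i\pi_j(S_{ii}+S_{jj})\ge d\,c_0^2\,(\lambda_1+\lambda_2)>0 .
\]
The volume of a neighborhood of $I$ thus grows exponentially while its image stays in a compact set, which is impossible.
\end{proof}

\section{Proof Details for Section \ref{sec:4}}\label{app:B}

\subsection{The Eigenvalue Equations}

Each class in $\R^{d\times d}/\mathfrak h$ has a representative
\[
\xi=\begin{pmatrix}\zeta&u\\ v^\top&\phi\end{pmatrix},
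\]
with $\zeta$ symmetric and traceless, and with $\phi$ taken modulo $\mathfrak{so}(\Gamma):=\{N:N\Gamma+\Gamma N^\top=0\}$. We complexify, and $\top$ never includes conjugation. Put
\[
\eta:=\sym(gv^\top),\qquad \sigma:=\sigma(\xi),\qquad\rho:=\sigma\Sigma^{-1},\qquad r:=\rho_{FE}^\top,\qquad \beta:=\tfrac1m\tr(\sigma B)_{EE}.
\]
Since $\sigma B=\rho(\Omega-\eps I)$, the equation $\CL\xi=\mu\xi$ reads
\begin{align}
(\mu-\Omega)u&=-\eps\rho_{EF},\label{eq:E1}\\
(\mu-\Omega)v&=-(\Omega+\eps)r,\label{eq:E2}\\
\mu\zeta&=[\Omega,\zeta]+\sym\big(\rho_{EE}(\Omega-\eps)\big)-\beta I,\label{eq:E3}\\
\mu\phi&=-\eps\rho_{FF}-\beta I\quad\text{modulo }\mathfrak{so}(\Gamma).\label{eq:E4}
\end{align}
By \eqref{eq:Sigma} and \eqref{eq:symB},
\begin{equation}\label{eq:beta}
\beta=\tfrac\eps m\tr(\sigma_{EE}S_E)+O\big((\eps^2+\delta)|\sigma|\big).
\end{equation}
The symmetry of $\sigma=\rho\Sigma$ gives the exact identity
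\begin{equation}\label{eq:master}
\sigma_{EF}=\rho_{EF}\Sigma_{FF}+\rho_{EE}\Sigma_{EF}=\Sigma_{EE}\,r+\Sigma_{EF}\,\rho_{FF}^\top .
\end{equation}
At $\delta=0$, formula \eqref{eq:sigma} shows that $\sigma_{EE}$ depends only on $(\zeta,\eta)$, and that
\begin{equation}\label{eq:sigma0}
\begin{gathered}
\sigma_{EE}=\tfrac2{m+2}\big(m\zeta-2\eta-\tr\eta\cdot I\big)+O(\eps|\xi|),\qquad \sigma_{EF}=u\Theta+\Sigma_{EE}v,\\
\sigma_{FF}=\phi\Theta+\Theta\phi^\top-2(\tr\Theta)\,\E\big[\hk^\top(\phi+g^\top u)\hk\;\hk\hk^\top\big].
\end{gathered}
\end{equation}
Hence the operator at $\eps=\delta=0$ is
\begin{equation}\label{eq:L0}
\CL_0(u,v,\zeta,\phi)=\Big(\Omega u,\ -\Omega u\Theta,\ \tfrac2{m+2}[\Omega,\zeta+\eta],\ 0\Big).
\end{equation}
Its spectrum is as listed in Section \ref{sec:4}. Its kernel is given by $u=0$ and $[\Omega,\zeta+\eta]=0$, with $v$ and $\phi$ arbitrary. Counting dimensions shows that $0$ is semisimple. For $m\ge4$, rational independence implies that the shape eigenvalues are simple and that the tilt eigenvalues are semisimple of multiplicity $l$.

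We use the standard fact that the spectral subspace of an isolated group of eigenvalues depends analytically on the parameters \cite[Chapter II]{Kato}.

\subsection{Proof of Proposition \ref{prop:slow}}

\paragraph{Step 1: the spectrum at $\delta=0$.}
By \eqref{eq:sigma0}, the operator $\CL$ is block triangular in the variables $(u,v)$, $\zeta$, $\phi$. We treat the diagonal blocks in turn.

In the variables $\tilde u:=u\Theta$ and $r=\Sigma_{EE}^{-1}\tilde u+v$, the first block is
\[
(\tilde u,r)\longmapsto\big(\Omega\tilde u-\eps\Sigma_{EE}r,\ [\Sigma_{EE}^{-1},\Omega]\tilde u-2\eps r\big).
\]
Both couplings are $O(\eps)$ and $\Omega$ is invertible on $\R^m$. So the small eigenvalues of this block are $-2\eps+o(\eps)$.

The second block is
\[
\tfrac2{m+2}\ad\Omega-\tfrac{2m}{m+2}\,\eps+\eps\mathcal M(q)+O(\eps^2),
\]
where $(q,\zeta)\mapsto\mathcal M(q)\zeta$ is bilinear and equivariant under conjugation by $e^{t\Omega}$. The matrix $q$ is a sum of eigenvectors of $\ad\Omega$ with nonzero eigenvalues. Hence $\mathcal M(q)$ maps each eigenspace of $\ad\Omega$ into the sum of the others, and has no first-order effect on the spectrum. All eigenvalues of this block have real part $-\frac{2m}{m+2}\eps+o(\eps)$. For $m\ge4$ the shape eigenvalues are simple, so restoring $\delta$ moves them by $O(\delta)=o(\eps)$. This proves the last assertion of the proposition.

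The third block is $\phi\mapsto-\eps\,\sigma_{FF}(\phi)\Theta^{-1}$, with $u=0$. Symmetric matrices are a complement of $\mathfrak{so}(\Gamma)$. On real symmetric matrices, $\sigma_{FF}$ is self-adjoint and
\[
\tr(\phi\,\sigma_{FF}(\phi))=2(\tr\Theta)\,\E\big[|\phi\hk|^2-(\hk^\top\phi\hk)^2\big]\ge0,
\]
with equality only for $\phi\in\R I$. By symmetry under sign changes of coordinates, $\sigma_{FF}$ preserves the diagonal matrices and multiplies each symmetric pair of off-diagonal entries by a number $d_{ij}>0$. The class of $\phi$ is determined by $\phi\Gamma+\Gamma\phi^\top$, so such a pair contributes the eigenvalue
\[
-\eps\,d_{ij}\,\frac{\Gamma_{ii}/\Theta_{ii}+\Gamma_{jj}/\Theta_{jj}}{\Gamma_{ii}+\Gamma_{jj}}<0 .
\]
On diagonal matrices, the block is $-\eps$ times the product of a positive definite and a positive semidefinite operator. Its eigenvalues there are negative multiples of $\eps$, apart from a simple zero. The corresponding null vector of $\CL$ is $\xi_0:=\diag(0,I)$, for every $\eps$.

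\paragraph{Step 2: restoring $\delta$.}
Represent $\CL$ on its spectral subspace near $0$ by an analytic matrix $R(\eps,\delta)$. Semisimplicity gives $R(0,0)=0$, so
\[
R(\eps,\delta)/\eps=R(\eps,0)/\eps+O(\delta/\eps),\qquad R(\eps,0)/\eps\to R_0 .
\]
By Step 1, the eigenvalues of $R_0$ are negative except for a simple zero. Thus all but one of the slow eigenvalues have negative real part. The last one satisfies $\mu=O(\delta)$ and has an eigenvector $\xi=\xi_0+O(\delta/\eps)$.

\paragraph{Step 3: the last eigenvalue.}
Acting by $e^{t\xi_0}$ has the same effect on $\Sigma$ as replacing $\delta$ by $e^{2t}\delta$. Hence $\sigma(\xi_0)=2\delta\,\partial_\delta\Sigma$. It follows that $\sigma=O(\delta/\eps)$ and
\[
\sigma_{EF}=u\Theta+\Sigma_{EE}v-4\delta g\Gamma+o(\delta).
\]
Equation \eqref{eq:E1} gives $u=O(\delta)$, and then $\Omega u\Theta=\eps v+o(\delta)$. By \eqref{eq:master}, we have $r=v+u\Theta-4\delta g\Gamma+o(\delta)$. Equation \eqref{eq:E2} says that $\Omega(r-v)=-\eps v+o(\delta)$. Combining these three relations,
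\begin{equation}\label{eq:tilt}
\eps v=2\delta\,\Omega g\Gamma+o(\delta).
\end{equation}

Next, $\CL_0(\xi-\xi_0)=O(\delta)$, so $[\Omega,\zeta+\eta]=O(\delta)$. Since $S_E+I$ lies in the range of $\ad\Omega$, this gives $\tr((\zeta+\eta)(S_E+I))=O(\delta)$. By \eqref{eq:sigma0},
\[
\sigma_{EE}=-2\eta+\tfrac2{m+2}\big(m(\zeta+\eta)-\tr\eta\cdot I\big)+O(\delta).
\]
The middle term and $S_E+I$ are both traceless. Therefore $\tr(\sigma_{EE}S_E)=-2\tr(\eta S_E)+O(\delta)$.

Finally, multiply \eqref{eq:E4} by $\Theta$ and take the trace. Elements of $\mathfrak{so}(\Gamma)$ have zero diagonal and drop out. Moreover $\tr\sigma_{FF}=O(|u|+\delta)=O(\delta)$ by \eqref{eq:sigma0}. So $\mu=-\beta+o(\delta)$, and \eqref{eq:beta} and \eqref{eq:tilt} give
\[
\mu=\frac{2\eps}m\tr(g^\top S_Ev)+o(\delta)=\frac{4\delta}m\tr(g^\top S_E\,\Omega\,g\,\Gamma)+o(\delta).
\]
This has negative real part by \eqref{eq:C1}. \qed

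\subsection{Proof of Proposition \ref{prop:case1}}

Let $\mu=i\omega_a+\Delta$ be an eigenvalue with $\Delta\to0$. Normalize its eigenvector so that $U:=e_a^*u$ is a unit row vector. By semisimplicity, the eigenvector is within $O(\eps)$ of an eigenvector of $\CL_0$. So \eqref{eq:L0} gives, up to errors $O(\eps)$,
\[
u=e_aU,\qquad v=-e_aU\Theta,\qquad \phi=0,\qquad |\zeta|\le C\|\Theta\| .
\]
Here $C$ depends only on $m$ and the frequencies, because $\|g\|<1$ and $i\omega_a$ is not in the spectrum of $\frac2{m+2}\ad\Omega$. By \eqref{eq:sigma0}, we get $\|\rho_{EE}\|\le 2C_m\|\Theta\|+O(\eps)$ for a constant $C_m$ of the same kind. We also get $\sigma_{EF}=O(\eps)$, and hence $r,\rho_{EF}=O(\eps)$.

Applying $e_a^*$ to \eqref{eq:E1} and \eqref{eq:E2} yields
\[
\Delta U=-\eps\,e_a^*\rho_{EF}=O(\eps^2),\qquad e_a^*r=O(|\Delta|)=O(\eps^2).
\]
Consequently $e_a^*\Sigma_{EE}r=O(\eps^2)=o(\delta)$. From \eqref{eq:Sigma}, \eqref{eq:sigma0} and \eqref{eq:N},
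\begin{equation}\label{eq:damping}
e_a^*\Sigma_{EF}\,\rho_{FF}^\top=-2\delta\,g_a\Gamma\Theta^{-1}\sigma_{FF}+O(\eps\delta)=4\delta\,UN_a+O(\eps\delta).
\end{equation}
Identity \eqref{eq:master} now gives
\[
\Delta\,U\Sigma_{FF}=-\eps\delta\,\big(4UN_a+2e_a^*\rho_{EE}\,g\Gamma+o(1)\big).
\]
Multiply by $U^*$ on the right and take real parts:
\[
(\re\Delta)\,U\Sigma_{FF}U^*\le-4\eps\delta\,\big(\re(UN_aU^*)-C_m\|\Theta\|\|\Gamma\|+o(1)\big).
\]
The right side is negative for small $\eps$ by \eqref{eq:C2}. \qed

\subsection{Proof of Proposition \ref{prop:case2}}

Implicit constants may now depend on $D$. We use components in the basis $e_\pm:=e_{\pm1}$, writing $w_\pm:=e_\pm^*w$, $M_{+-}:=e_+^*Me_-$, and so on. Traceless symmetric matrices have $M_{++}=M_{--}=0$. For them we abbreviate $M_+:=M_{+-}$ and $M_-:=M_{-+}$. Then $g_+g_-=\gamma$, and \eqref{eq:q} gives $|q_+|=2s$.

If $l=2$, the reflection of the last coordinate preserves $P$, $\nu$ and $\Omega$. We may therefore assume that an eigenvector has one of two types. In an \emph{even} eigenvector, only the column $j=1$ of $u$ and $v$ can be nonzero. In an \emph{odd} one, only the column $j=2$ can be nonzero, and $\zeta=\rho_{EE}=0$. If $l=1$, all eigenvectors are even. We identify $u,v,r$ with their $j$-th columns, and put
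\[
\theta:=\Theta_{jj},\qquad Z:=|u|+|v|+|\phi|+|\zeta_-|+\eps|\zeta_+| .
\]

\paragraph{Step 1: planar averages.}
Let $x=Gz$ with $\det G=1$, and let $C=GG^\top$, $M\succ0$ and $J=\sqrt{\det M}$. Then
\begin{equation}\label{eq:planar}
\E\frac{xx^\top}{x^\top Mx}=\frac{C+JM^{-1}}{\tr(MC)+2J},\qquad\quad 2\,\E\frac{xx^\top}{(x^\top Mx)^2}=\frac{M^{-1}}J .
\end{equation}
Both identities are equivariant under $SL_2(\R)$ and under scaling of $M$. They thus reduce to $M=I$ and diagonal $G$, where they are elementary integrals. For $l=2$, the first one shows that $\Gamma=\diag(1,b^2)$. So $\tr\Gamma=1+b^2$ for both values of $l$.

Take $M=I+\eps q$. Expanding in $\sqrt\delta$ and using the second identity, we find
\begin{equation}\label{eq:SEF}
\Sigma(\diag(G,I))_{EF}=-2\delta J^{-1}M^{-1}g+O(\delta^2)=-2\delta(I-\eps q)g+O(\eps^4)
\end{equation}
in the first column, and zero in the second. The term of order $\delta$ does not depend on $G$. Hence $\zeta$ contributes only $O(\delta^2|\zeta|)$ to $\sigma_{EF}$. With \eqref{eq:master} and \eqref{eq:sigma0}, this gives
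\begin{equation}\label{eq:r}
\rho_{EF},\rho_{FF}=O(Z),\qquad r=\theta\,\Sigma_{EE}^{-1}u+v+O(\eps^2Z).
\end{equation}

For even eigenvectors we also need two entries of $\rho_{EE}$. Write $\varrho:=(\rho_{EE})_{+-}$, and note that $\eta_{+-}=g_+v_+$ and $\eta_{++}=\frac12(g_-v_++g_+v_-)$. With $\chi:=\delta(4\gamma-\tr\Gamma)$, we claim that
\begin{equation}\label{eq:rho}
\varrho=(1-\chi)\zeta_+-\eta_{+-}+\eps q_+\eta_{++}+O(\eps^2Z),\qquad (\rho_{EE})_{++}=-2\eta_{++}+O(\eps Z).
\end{equation}
There are three contributions.
\begin{itemize}
\item At $\delta=0$, the variable $\zeta$ changes $C=I$ by $2\zeta$. Differentiating the first identity in \eqref{eq:planar} shows that it contributes exactly $\zeta-\eps q\zeta/(1+J)$ to $\rho_{EE}$. The matrix $q\zeta$ is diagonal in our basis, with $(q\zeta)_{++}=q_+\zeta_-$.
\item At $\delta=0$, the variable $v$ changes $M$ by $2\eta$. Write $M=M_0I+M'$ with $M'$ traceless. At $C=I$ we have $\Sigma_{EE}=J^{-1}(I-W)$, where $W=M'/(M_0+J)$. The variations are $\dot J=2\eta_{++}+O(\eps|\eta|)$ and $\dot W=\eta'-\eps q\,\eta_{++}+O(\eps^2|\eta|)$, where $\eta'$ is the traceless part of $\eta$. The contribution is $-(\dot J/J)I-\dot W(I-W)^{-1}$, and $\dot WW$ is diagonal.
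\item The terms of order $\delta$ are $O(\eps^2Z)$, except for the multiple of $\delta\zeta_+$ computed at $\eps=0$, which is $O(\eps Z)$. To find it in $\varrho$, note that the coefficient of $\delta$ in $\Sigma(\diag(G,I))_{EE}$ at $\eps=0$ is
\[
2\,\E\Big[xx^\top\Big(\frac{4(g^\top x)^2}{|x|^6}-\frac{\tr\Gamma}{|x|^4}\Big)\Big].
\]
The coefficient of $\delta\zeta_+$ in $\varrho$ is affine in $gg^\top$ and unchanged by rotations of $g$. We may therefore average, replacing $(g^\top x)^2$ by $\gamma|x|^2$. By \eqref{eq:planar}, the expression becomes $(4\gamma-\tr\Gamma)I$ for every $G$. It leaves $\sigma_{EE}$ unchanged and multiplies $\Sigma_{EE}$ by $1+\chi$.
\end{itemize}
This proves \eqref{eq:rho}. The same computation gives $(\rho_{EE})_{-+}=\zeta_--g_-v_-+O(\eps Z)$.

\paragraph{Step 2: the resonant variables.}
By conjugation it suffices to consider eigenvalues $\mu=i+\Delta$ with $\Delta\to0$ along a sequence $\eps\to0$, and to show that $\re\Delta<0$ along a subsequence. Equations \eqref{eq:E1} and \eqref{eq:E2} give
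\begin{equation}\label{eq:comp}
\Delta u_+=-\eps(\rho_{EF})_+,\quad u_-=O(\eps|\rho_{EF}|),\quad \Delta v_+=-(i+\eps)r_+,\quad (2i+\Delta)v_-=(i-\eps)r_- .
\end{equation}
The off-diagonal entries of \eqref{eq:E3} are
\begin{equation}\label{eq:zeta}
(i-\Delta)\zeta_+=(i+\eps)\varrho,\qquad (3i+\Delta)\zeta_-=(i-\eps)(\rho_{EE})_{-+}.
\end{equation}
With Step 1, these imply $u_-,v_-,r_-,\zeta_-=O(\eps Z)$ and $v_+=-\theta u_++o(Z)$. By \eqref{eq:E4} and \eqref{eq:beta}, the matrix $\phi$ is a multiple of $I$ of size $O(\eps|\zeta_+|)$, up to an error $O(\eps Z)$. Hence
\[
Z=O(|u_+|+\eps|\zeta_+|).
\]

Suppose first that $u_+=o(Z)$ along a subsequence. Then $Z=O(\eps|\zeta_+|)$, the eigenvector is even, and $v=o(Z)$. So $\varrho=(1+o(\eps))\zeta_+$ by \eqref{eq:rho}, and \eqref{eq:zeta} gives $\Delta=-\eps+o(\eps)$, as desired.

Otherwise we normalize $u_+=1$, so that $Z=O(1)$. Then \eqref{eq:comp} gives $\Delta=O(\eps)$ and $r=O(\eps)$. Since $\rho_{EE}=O(1/\eps)$, identity \eqref{eq:master} gives $\rho_{EF}=O(\eps)$. Returning to \eqref{eq:comp}, we find $\Delta,u_-,r_+=O(\eps^2)$. Now use \eqref{eq:r} and \eqref{eq:comp}, with $\Sigma_{EE}=I-\frac\eps2q+O(\eps^2)$:
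\[
v_+=-\theta+O(\eps^2),\qquad r_+=-i\theta\Delta+O(\eps^3),\qquad r_-=\eps\theta q_-+O(\eps^2).
\]
It follows that $(\Sigma_{EE}r)_+=-\theta(i\Delta+2s^2\eps^2)+O(\eps^3)$. Formula \eqref{eq:damping} still applies, because multiples of $I$ in $\phi$ do not contribute to \eqref{eq:sigma0}. Inserting both into \eqref{eq:master} and the first equation of \eqref{eq:comp} yields
\begin{equation}\label{eq:Delta}
\Delta=i\eps\Delta+2s^2\eps^3-\frac{4\eps\delta}\theta(N_1)_{jj}+\frac\eps\theta(\rho_{EE}\Sigma_{EF})_++O(\eps^4).
\end{equation}

\paragraph{Step 3: odd eigenvectors.}
Here $\rho_{EE}=0$ and $\theta=b\tau$. The double angle of $\hk$ is wrapped Cauchy with parameter $\alpha=(1-b)/(1+b)$. Thus
\[
\E[\hk_1^2\hk_2^2]=\frac{1-\alpha^2}8=\frac b{2(1+b)^2},\qquad (N_1)_{22}=\frac{\gamma b}{2(1+b)} .
\]
By \eqref{eq:Delta},
\[
\Delta=2\eps^3\Big(s^2-\frac{D\gamma}{\tau(1+b)}\Big)+O(\eps^4).
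\]
Its real part is negative by the second inequality in \eqref{eq:C3}.

\paragraph{Step 4: even eigenvectors.}
Here $\theta=\tau$ and $(N_1)_{11}=(1+b)\gamma\,\E[\hk_1^4]\ge0$. By \eqref{eq:zeta}, we have $\zeta_+=(1-i\eps-i\Delta+O(\eps^3))\varrho$, with $\varrho=O(1/\eps)$. Substituting this into \eqref{eq:rho} gives
\[
i(\eps+\Delta-i\chi)\,\varrho=\tau\big(g_+-\tfrac\eps2q_+g_-\big)+O(\eps^2).
\]
From \eqref{eq:SEF} and \eqref{eq:rho},
\[
(\rho_{EE}\Sigma_{EF})_+=-2\delta\big(\varrho\,(g_--\eps q_-g_+)+\tau\gamma\big)+O(\eps^3).
\]
Put $\psi:=q_+g_-^2$, so that $|\psi|=2s\gamma$. Equation \eqref{eq:Delta} becomes
\[
\Delta=i\eps\Delta+2s^2\eps^3-\eps\delta\Big(\frac{4(N_1)_{11}}\tau+2\gamma\Big)
+2i\delta\,\frac{\gamma-\eps(\psi/2+\bar\psi)}{1+(\Delta-i\chi)/\eps}+O(\eps^4).
\]
To leading order, $\Delta=2i\delta\gamma+O(\eps^3)$. Hence $\Delta-i\chi=i\delta(1-|g|^2+b^2)+O(\eps^3)$. Substituting both back and taking real parts,
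\[
\frac{\re\Delta}{\eps^3}=2s^2-D\Big(4\gamma+\operatorname{Im}\psi+\frac{4(N_1)_{11}}\tau\Big)+2\gamma D^2(1-|g|^2+b^2)+O(\eps).
\]
Since $\operatorname{Im}\psi\ge-2s\gamma$, the right side is negative for small $\eps$ by the first inequality in \eqref{eq:C3}. \qed

\end{document}
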